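# Approximation Theory of Inverse Filters for Convolutional Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recurrent network can be inverted without adding hidden states. We ask what inversion costs for linear dilated convolutional networks. Suppose that a network has $M$ channels and condition number $\kappa$. We show that the worst-case number of channels needed to approximate its inverse to relative error $\epsilon$ is $\binom{M+n}{n}^{\Theta(1)}$, where $n=\lceil\kappa\log(1/\epsilon)\rceil$, with no dependence on depth. The same law holds for optimal one-step prediction. We then show that Wiener's lemma fails for convolutional approximation rates: a well-conditioned target can have any prescribed algebraic rate $s^{-\alpha}$ in the network size $s$, while its inverse has no algebraic rate. For $\alpha\ge1/2$ the worst-case rate of the inverse is $\exp(-\Theta(\sqrt{\log s}))$. For $\alpha<1/2$ it is strictly worse.

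## 1. Introduction

Approximation theory explains part of the difference between recurrent neural networks (RNNs) and convolutional neural networks (CNNs) on time series. In the linear setting, Jiang, Li and Li (2021) showed that dilated CNNs favour targets whose impulse response has low rank after it is reshaped into a tensor. RNNs favour smooth, quickly decaying responses.

This theory fixes which sequence is the input, but in time series modelling the direction is often a choice. One can learn the filter that turns noise into data, or the filter that turns data into prediction errors. For a stably invertible system these filters are inverses of each other. This raises a question: *if a target is easy for a CNN, is its inverse also easy?* For RNNs the answer is yes. For CNNs we show that it is no, and we quantify the loss.

We prove two main results.

1. We determine the number of channels needed to invert a CNN, up to constant factors in the exponent. The bound is simultaneous in the width, the condition number and the accuracy. It also holds for prediction, without a minimum-phase assumption.
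2. We determine the worst-case approximation rate of the inverse of a target with algebraic rate $\alpha\ge1/2$, and show that $1/2$ is the exact threshold for this law.

Section 2 reviews related work and Section 3 formulates the problem. Section 4 states the results, and Section 5 compares the two architectures. Proofs are in the appendix.

### 1.1 Notations and definitions

For $g$ on the unit circle $\mathbb T$, we write $\hat g(t)$ for its Fourier coefficients and $\|g\|$ for its normalised $L^2$ norm. The *support* of $g$ means that of $\hat g$. The Hardy space $H^2$ consists of the $g\in L^2$ supported in $t\ge0$. We write $\Pi_+$ for the projection onto $H^2$, and $\Pi_-=I-\Pi_+$.

We denote by $\operatorname{tail}_R(g)$ the norm that remains after the $R$ largest coefficients of $g$ are deleted. For a matrix or kernel $X$, $d_R(X)$ is its Hilbert–Schmidt distance from rank at most $R$. The letters $c,C$ denote positive constants that may change from line to line.

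## 2. Related work

In applications, WaveNet (van den Oord et al., 2016) is trained as a predictor and then run in a feedback loop to generate samples. In the linear case, this loop computes an inverse filter.

Direct and inverse approximation theorems for linear dilated CNNs were given by Jiang, Li and Li (2021) and by Jiang and Li (2023). There, "inverse" refers to Bernstein-type theorems and not to inverse filters. These networks are quantised tensor trains (Khoromskij, 2011; Oseledets, 2011), whose approximation classes were studied by Ali and Nouy (2020).

Tensor ranks of inverses have been bounded for banded Toeplitz and circulant matrices in terms of the bandwidth (Oseledets et al., 2011; Vysotsky and Rakhuba, 2023). For a CNN the bandwidth is exponential in the depth. Closest to our upper bound is the method of Kressner and Uschmajew (2016), which balances the convergence of an iteration against the growth of ranks. We use that idea. Multiplying ranks at every step gives $M^{O(n)}$ here, and we reduce this to a binomial coefficient even when the iteration contains causal projections. Armand et al. (2025) prove that read-once oblivious branching programs are not closed under exact factoring or powering. We know of no earlier matching lower bounds for approximate inversion at a prescribed condition number.

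In harmonic analysis, Wiener's lemma says that the reciprocal of a non-vanishing function with $\ell^1$ coefficients has $\ell^1$ coefficients. Żelazko (1965) extended it to $\ell^p$ for $0<p<1$, so fast *sparse* approximation rates essentially survive inversion. The lack of norm control in Wiener's lemma is classical (Helson et al., 1959; Nikolski, 1999). From that literature we borrow the device of exponentiating sums of independent characters.

## 3. Problem formulation

### 3.1 Targets, inverses and predictors

We use the concept space of Jiang, Li and Li (2021) with scalar inputs. A target has the form
$$H_t(\boldsymbol x)=\sum_{j\ge0}\rho(j)x(t-j)$$
with a real sequence $\rho\in\ell^2$. We identify it with its transfer function $f(z)=\sum_j\rho(j)z^j\in H^2$. The functional norm of the target equals $\|f\|$.

**Definition 1.** The *condition number* of $f$ is
$$\operatorname{cond}(f)=\operatorname*{ess\,sup}_{\mathbb T}|f|\Big/\operatorname*{ess\,inf}_{\mathbb T}|f|.$$
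We call $f$ *invertible* if $f$ and $1/f$ are bounded and analytic in the unit disc.

Suppose that $\operatorname{cond}(f)<\infty$, and let $\boldsymbol y$ be the output of $f$ on white noise. The optimal linear predictor of $y(t+1)$ from $y(t),y(t-1),\dots$ has transfer function
$$\pi_f=\operatorname*{arg\,min}_{g\in H^2}\|z^{-1}f-gf\|.$$
If $f$ is invertible and $f(0)=1$, then
$$1/f=1-z\pi_f. \tag{1}$$

### 3.2 RNN and CNN hypothesis spaces

Stable linear RNNs with $m$ states and a direct input term compute the real rational functions of degree at most $m$ with no poles in the closed disc. Let $e_m^{\rm RNN}(f)$ be the distance from $f$ to this set.

Fix a filter size $l\ge2$. A linear CNN with $K$ layers and dilations $1,l,\dots,l^{K-1}$ computes
$$W_{K-1}(z^{l^{K-1}})\cdots W_1(z^l)\,W_0(z).$$
Here $W_k$ is a real $M_{k+1}\times M_k$ matrix polynomial of degree less than $l$, and $M_0=M_K=1$. Let $\mathcal H^{(K,M)}$ be the set of such networks with all $M_k\le M$. Define
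$$e_s(f)=\operatorname{dist}\big(f,\mathcal H^{(s,s)}\big),\qquad E_s(f)=\inf_K\operatorname{dist}\big(f,\mathcal H^{(K,s)}\big).$$
Thus $e_s$ limits both depth and channels, $E_s$ limits only channels, and $E_s\le e_s$.

For a power $P$ of $l$, define the *unfolding* and its rank by
$$\operatorname{Mat}_P(g)=\big(\hat g(a+Pj)\big)_{0\le a<P,\ j\in\mathbb Z},\qquad \operatorname{rk}_P(g)=\operatorname{rank}\operatorname{Mat}_P(g).$$
The following facts are standard.

**Lemma 1.**

(a) Let $g$ be a real polynomial of degree less than $l^K$. Then $g\in\mathcal H^{(K,M)}$ if and only if $\operatorname{rk}_P(g)\le M$ for all $P$. If $d_M(\operatorname{Mat}_P(g))\le\delta$ for all $P$, then $g$ is within $\sqrt K\delta$ of $\mathcal H^{(K,M)}$.

(b) The rank $\operatorname{rk}_P$ is subadditive, and $\operatorname{rk}_P(gh)\le2\operatorname{rk}_P(g)\operatorname{rk}_P(h)$ for polynomials. A polynomial with $M$ non-zero coefficients needs at most $M$ channels.

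## 4. Approximation theory for inverse filters

### 4.1 The benchmark of RNNs

Taking the reciprocal preserves the degree of a rational function, so an invertible RNN is inverted by an RNN of the same size. Approximation rates also survive. We record this for comparison and claim no novelty for it.

**Proposition 2.** Let $\alpha>0$. If $f$ is invertible and $e_m^{\rm RNN}(f)=O(m^{-\alpha})$, then
$$e_m^{\rm RNN}(1/f)=O\big(m^{-\alpha}(\log m)^{\alpha+1/2}\big).$$

### 4.2 The cost of inverting a CNN

**Definition 2.** Let $R_{\rm inv}(M,\kappa,\epsilon)$ be the least $R$ such that
$$E_R(1/f)\le\epsilon\|1/f\|$$
for every invertible CNN $f$, of any depth, with at most $M$ channels and $\operatorname{cond}(f)\le\kappa$. Define $R_{\rm pred}(M,\kappa,\epsilon)$ in the same way, with $\pi_f$ in place of $1/f$ and without requiring invertibility.

**Theorem 3 (Cost of inversion and prediction).** There are absolute constants $c,n_0>0$ with the following property. Let $M\ge2$, $\kappa\ge2$ and $0<\epsilon\le1/10$, and suppose that $n=\lceil\kappa\log(1/\epsilon)\rceil\ge n_0$. Then
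$$\binom{M+n}{n}^{c}\ \le\ R_{\rm inv}(M,\kappa,\epsilon),\ R_{\rm pred}(M,\kappa,\epsilon)\ \le\ \binom{M+n}{n}^{4}.$$
The lower bound is attained by networks of depth $O(\min(M,n)\log(Mn))$.

The cost is therefore polynomial in either of $M$ and $n$ when the other is fixed, and exponential when they grow together.

For the upper bound we solve the normal equations by $n$ steps of Chebyshev iteration. Each step multiplies by $|f|^2$ and applies $\Pi_+$. These two operations do not commute, so a term-by-term count gives exponential rank growth. The proof shows that, in each unfolding, the whole commutator at one step is a single filter of short support.

The lower bound starts from the following example.

**Example 1.** Let $P$ be a power of $l$ and $0<\gamma<1$. The echo $f=1-\gamma z^{P+1}$ needs two channels. Its inverse has coefficient $\gamma^j$ at lag $j+Pj$. Hence columns $0,\dots,P-1$ of $\operatorname{Mat}_P(1/f)$ form the matrix $\operatorname{diag}(1,\gamma,\dots,\gamma^{P-1})$. Each of these repetitions of the echo needs its own channel.

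The same placement turns any list of coefficients into a list of singular values.

**Lemma 4.** Let $L,P$ be powers of $l$, let $u$ be a polynomial of degree less than $L$, and let $G\in H^2$. Columns $0,\dots,P-1$ of
$$\operatorname{Mat}_{LP}\big(u(z)\,G(z^{L(P+1)})\big)$$
are orthogonal, and column $j$ has norm $\|u\|\,|\hat G(j)|$.

It thus suffices to find a sparse, well-conditioned filter whose inverse spreads its energy over many lags. We use a damped discrete wave equation, because its ballistic propagation gives the linear dependence of $n$ on $\kappa$.

### 4.3 Approximation rates of the inverse

We now consider targets that are only approximable by CNNs.

**Theorem 5 (Failure of Wiener's lemma).**

(i) Let $f$ be invertible with $e_s(f)=O(s^{-\alpha})$ for some $\alpha\ge1/2$. Then, with constants depending on $f$ and $l$,
$$e_s(1/f)\le C\exp\big(-c\sqrt{\log s}\big).$$

(ii) For every $\alpha>0$ there is an invertible $f$ with $\operatorname{cond}(f)\le2$ and $e_s(f)=O(s^{-\alpha})$ such that
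$$E_s(1/f)\ge\exp\big(-C\sqrt{\log s}\big)\qquad\text{for all }s\ge2.$$

(iii) Let $0<\alpha<1/2$ and $\frac{1+2\alpha}{3+2\alpha}<\theta<\frac12$. Then the target in (ii) can be chosen so that
$$E_s(1/f)\ge\exp\big(-C(\log s)^\theta\big)\qquad\text{for all }s\ge2.$$

Parts (i) and (ii) give the worst-case rate for $\alpha\ge1/2$, and its form does not improve as $\alpha$ grows. Part (iii) shows that (i) is false for every $\alpha<1/2$. Each lower bound concerns one fixed target and allows unlimited depth.

The threshold comes from summability. For $\alpha\ge1/2$, the singular values of every unfolding are summable up to logarithmic factors. This gives pointwise control of low-rank approximants outside a small set of frequencies, which allows us to take powers. Below the threshold, a long cascade of weak, nearly all-pass filters is cheap to approximate, while its powers are very expensive.

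**Remark 1.** We do not determine the exact rate for $\alpha<1/2$. In that range our proof gives only the upper bound $e_s(1/f)=O((\log s)^{-\alpha})$.

## 5. Comparison of CNNs and RNNs under inversion

**Example where a CNN is cheap to invert.** Let $f\in\mathcal H^{(K,1)}$ be invertible. Up to a constant, it is a product of at most $K(l-1)$ factors $1-\lambda z^{l^k}$ with $|\lambda|<1$. Fix $P$. The factors with $l^k\ge P$ are functions of $z^P$. For the others, a geometric sum gives
$$\frac1{1-\lambda z^{l^k}}=\frac{u(z)}{1-\lambda^{P/l^k}z^P},\qquad \deg u<P.$$
So $1/f$ is a polynomial of degree less than $K(l-1)P$ times a function of $z^P$, and $\operatorname{rk}_P(1/f)\le K(l-1)$. Truncating at large powers of $l$ gives $E_{K(l-1)}(1/f)=0$, whatever the condition number.

**Example where inversion is exponentially expensive.** Take $\kappa=M$ and $\epsilon=1/10$ in Theorem 3. We obtain a network with $M$ channels and $O(M\log M)$ layers whose inverse needs $2^{\Omega(M)}$ channels for ten percent accuracy. A bounded number of networks in series does not help. By Lemma 1, a product of $B$ networks with $R$ channels each is a network with at most $(2R)^B$ channels.

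**Example of a process that is easy to generate and hard to predict.** Drive the target of Theorem 5(ii), normalised so that $f(0)=1$, with white noise. CNNs generate this process at rate $s^{-\alpha}$. The excess mean squared error of a CNN predictor $g$ with $s$ channels is, by (1),
$$\|(g-\pi_f)f\|^2\ge c\,E_{2s+1}(1/f)^2.$$
This decays more slowly than every power of $s$.

For an RNN, Proposition 2 shows that the direction in which an invertible relationship is modelled changes an algebraic rate only by logarithms. For a CNN, the direction can decide whether there is an algebraic rate at all.

## 6. Conclusion

We determined the cost of inversion and prediction for linear dilated CNNs up to constants in the exponent. We also found the worst-case rate of the inverse for targets of algebraic rate at least $1/2$. The low-rank structure that CNNs exploit degrades under inversion, even at bounded condition number. The best constants in Theorem 3 and the exact rate below the threshold remain open.

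# Appendix

## A. Unfoldings and classical estimates

We use four classical facts.

- **Chebyshev.** There is a real polynomial $q$ of degree less than $n$ with $|1-xq(x)|\le2\big(\frac{\kappa-1}{\kappa+1}\big)^n$ on $[1,\kappa^2]$.
- **Rudin–Shapiro** (Rudin, 1959). If $r$ is a power of two, there are signs $\xi_k$ with $|\sum_{k=1}^r\xi_kz^k|\le\sqrt{2r}$ on $\mathbb T$.
- **Landau (2000).** For $\lambda>0$, the Fourier coefficients of $e^{\mathrm i\lambda\cos\omega}$ and $e^{\mathrm i\lambda\sin\omega}$ have moduli $|J_k(\lambda)|\le0.79\,\lambda^{-1/3}$.
- **Stechkin.** For $0<p<2$, $\operatorname{tail}_J(g)\le J^{1/2-1/p}\|\hat g\|_{\ell^p}$.

**Proof of Lemma 1.** The coefficient of a network at a given lag is a product of matrices, one for each base-$l$ digit of the lag. So (a) restates Theorems 2.1 and 2.2 of Oseledets (2011).

For (b), note that $\operatorname{rk}_P(g)$ is the least number of terms in a representation $g=\sum_iu_i(z)v_i(z^P)$ with $\deg u_i<P$. A product of two such $u_i$ splits into two terms of this form (cf. Kazeev et al., 2013). A monomial has rank one. ∎

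In particular, $E_R(g)\ge d_R(X)$ for every submatrix $X$ of an unfolding of $g$.

**Proof of Lemma 4.** For $0\le t<L$ and $0\le j<P$, the lag $t+L(P+1)j$ lies in row $t+Lj$ and column $j$. Different values of $j$ use disjoint rows. The terms with $j\ge P$ lie in later columns. ∎

We also need a frequency-domain form of the unfolding. Define
$$g^\sharp(j,\phi)=g\big(e^{2\pi\mathrm i(j+\phi)/P}\big)$$
on $\{0,\dots,P-1\}\times[0,1)$, with the uniform probability measure. The next lemma is a form of the known fact that the Fourier transform creates little entanglement (Chen et al., 2023).

**Lemma A.1.** For integers $s,t\ge1$,
$$d_{st}(g^\sharp)\le d_s(\operatorname{Mat}_P(g))+C2^{-t}\|g\|,$$
with $C$ absolute. The same holds with $g^\sharp$ and $\operatorname{Mat}_P(g)$ exchanged.

*Proof.* Write $g(z)=\sum_{a<P}z^ag_a(z^P)$. The kernel $X(a,\phi)=g_a(e^{2\pi\mathrm i\phi})$ has the same singular values as $\operatorname{Mat}_P(g)$. Up to a unitary Fourier transform in $a$, the kernel $g^\sharp$ is $e^{2\pi\mathrm i(a/P)\phi}X(a,\phi)$.

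Replace $X$ by its best rank-$s$ approximation. Then replace the unimodular multiplier by its first $t$ Taylor terms, which have rank at most $t$ and uniform error at most $(2\pi)^t/t!$. This proves the inequality. For the converse, use the conjugate multiplier. ∎

## B. Proofs

### B.1 Proof of Proposition 2

Scale so that $|f|\ge1$. Let $g$ be an RNN with $m$ states, and put
$$\Phi(w)=\bar w\sum_{j=1}^k(1+|w|^2)^{-j}=\frac{1-(1+|w|^2)^{-k}}{w}.$$
Then $|\Phi(w)|\le\min(k|w|,1/|w|)\le\sqrt k$. Treating the sets $|f-g|\le1/2$ and $|f-g|>1/2$ separately gives
$$\|\Phi(g)-1/f\|\le2(\sqrt k+1)\|f-g\|+2(4/5)^k.$$
On $\mathbb T$ we have $\bar g(z)=g(1/z)$, so $\Phi(g)$ is rational of degree at most $(2k+1)m$, with no poles on $\mathbb T$. Applying $\Pi_+$ removes the poles in the disc, and increases neither the degree nor the error. Take $k=\lceil C\log m\rceil$. ∎

### B.2 Upper bound in Theorem 3

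Scale so that $1\le|f|\le\kappa$, and put $S=|f|^2$. The operator $Tg=\Pi_+(Sg)$ on $H^2$ is self-adjoint with spectrum in $[1,\kappa^2]$. The normal equation for the predictor is $T\pi_f=\Pi_+(z^{-1}S)$. If $f$ is invertible, then also $T(1/f)=f(0)$.

The Chebyshev polynomial $q$ satisfies $\|I-Tq(T)\|\le2e^{-2n/\kappa}\le\epsilon$. Each of the two targets is therefore approximated to relative error $\epsilon$ by a real polynomial in the span of $x_0,\dots,x_n$, where
$$x_0\in\{1,z^{-1}\},\qquad x_{j+1}=\Pi_+(Sx_j).$$
It remains to bound the ranks of the elements of this span.

Fix $P$, and let $\mathcal R$ be the ring of Laurent polynomials in $z^P$. Write $f=\sum_{i\le M}u_iv_i$ with $\deg u_i<P$ and $v_i\in\mathcal R$. Let $\mathcal U_j$ be the set of products of at most $j$ factors $u_i$ and at most $j$ factors $\bar u_i$. Then $|\mathcal U_j|\le\binom{M+j}{j}^2$. Put $I_j=[-(j+1)P,(j+1)P)$.

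We claim that there are Laurent polynomials $w_i$, supported in $I_i$, such that
$$x_j\in\sum_{g\in\mathcal G_j}g\,\mathcal R,\qquad\text{where }\ \mathcal G_j=\bigcup_{i\le j}w_i\,\mathcal U_{j-i}. \tag{2}$$
For $j=0$, take $w_0=x_0$. Given (2), we can write $Sx_j=\sum_g gv_g$ with $v_g\in\mathcal R$, where $g$ ranges over $\bigcup_{i\le j}w_i\mathcal U_{j+1-i}$. Every such $g$ is supported in $I_{j+1}$. Now
$$\Pi_+(gv_g)-g\,\Pi_+v_g=\Pi_+(g\,\Pi_-v_g)-\Pi_-(g\,\Pi_+v_g),$$
and both terms on the right are supported in $I_{j+1}$. Let $w_{j+1}$ be the sum of these differences over all $g$. Then
$$x_{j+1}=w_{j+1}+\sum_g g\,\Pi_+v_g.$$
Since $\Pi_+v_g\in\mathcal R$, this proves the claim.

The sets $\mathcal G_j$ increase with $j$, and $|\mathcal G_n|\le(n+1)\binom{M+n}{n}^2$. Each member of $\mathcal G_n$ splits into $2(n+1)$ blocks of length $P$. Hence every element of the span has
$$\operatorname{rk}_P\le2(n+1)^2\binom{M+n}{n}^2\le\binom{M+n}{n}^4,$$
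where the last step uses $M\ge2$. Lemma 1(a) completes the proof. ∎

### B.3 Lower bound in Theorem 3

By (1) and Lemma 1(b), $R_{\rm inv}\le2R_{\rm pred}+1$, because $\|\pi_f\|\le\|1/f\|$ when $f(0)=1$. It therefore suffices to treat $R_{\rm inv}$. Set
$$\gamma=e^{-8/\kappa},\qquad N=\lfloor\kappa\log(1/\epsilon)/16\rfloor.$$
For large $n_0$ we have $n/17\le N\le n/16$ and $\epsilon\le\gamma^{2N}\le\sqrt\epsilon$. Consequently
$$(1-\gamma^2)\sum_{N\le j<2N}\gamma^{2j}=\gamma^{2N}(1-\gamma^{2N})\ge0.9\,\epsilon. \tag{3}$$
We also write $\mu=\frac{1+\gamma}{1-\gamma}=\coth(4/\kappa)$, so that $\mu\le1+\kappa/4$.

**Lemma B.1.** Let $b$ be a real cosine polynomial of degree $r$, with mean zero and $|b|\le1$. Let $1\le m\le N/4$ and $0<\tau\le(Nm)^{-1/2}$, and put $\psi=\tau\sum_{i=1}^mb(x_i)$ on $\mathbb T^m$. Suppose that $R\ge1$ and that, for every $t\in[N,4N]$,
$$\text{any }R\text{ Fourier coefficients of }e^{\mathrm it\psi}\text{ have }\ell^2\text{ norm at most }1/10. \tag{4}$$
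If $N$ exceeds an absolute constant, then $R_{\rm inv}(2mr+2,\kappa,\epsilon)>R$. This is witnessed by a network of depth $O(m\log(Nr))$.

*Proof.* **Spreading.** We have $|\psi|\le\tau m\le1/2$. Hoeffding's inequality gives $\|\psi\|_{L^6}\le C\tau\sqrt m\le CN^{-1/2}$. The Chebyshev polynomials of the second kind satisfy
$$U_j(\psi)=\frac{\cos\big((j+1)\arcsin\psi-j\pi/2\big)}{\sqrt{1-\psi^2}},\qquad |U_j(\psi)|\le\frac2{\sqrt3}.$$
Let $N\le j<2N$, and put $c_j=\cos((j+1)\psi-j\pi/2)$. Then
$$\|U_j(\psi)-c_j\|\le C\big(\|\psi^2\|+N\|\psi^3\|\big)\le CN^{-1/2}.$$
Applying (4) to the mean of $e^{2\mathrm i(j+1)\psi}$ gives $\|c_j\|^2\ge0.45$. Applying it with $t=j+1$ shows that any $R$ coefficients of $c_j$ have norm at most $1/10$. For large $N$ we conclude that
$$\operatorname{tail}_R(U_j(\psi))\ge1/2\qquad(N\le j<2N). \tag{5}$$

**The filter.** Substitute $x_i=z^{Q^{i-1}}$ with $Q=4Nr+1$. This substitution is injective on the monomials occurring in (5), so (5) is preserved. Now $\psi$ is a Laurent polynomial in $z$, supported in $[-D,D]$ with $D=Q^m$. Put $Y=2N^2D$ and
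$$F=1-2\gamma z^Y\psi+\gamma^2z^{2Y},\qquad \frac1F=\sum_{j\ge0}\gamma^jz^{jY}U_j(\psi). \tag{6}$$
The real polynomial $F$ has at most $2mr+2$ terms. The series consists of polynomials and converges uniformly on $\mathbb T$, so $F$ is invertible.

**Conditioning.** On $\mathbb T$,
$$F=(1-\gamma e^{\mathrm i\omega}z^Y)(1-\gamma e^{-\mathrm i\omega}z^Y),\qquad \omega=\arccos\psi\in[\pi/3,2\pi/3].$$
Both factors have modulus in $[1-\gamma,1+\gamma]$. One of the points $e^{\pm\mathrm i\omega}z^Y$ is at angle at least $\pi/3$ from $1$, so the corresponding factor has modulus at least $\sqrt{1-\gamma+\gamma^2}\ge(1+\gamma)/2$. Thus $\operatorname{cond}(F)\le\min(2\mu,\mu^2)$. For $\kappa\ge4$ we have $2\mu\le\kappa$. For $2\le\kappa\le4$ we have $\mu^2\le\coth^2(1)<2$. So $\operatorname{cond}(F)\le\kappa$.

**The error.** The $j$-th term of the series in (6) is supported in $[j(Y-D),j(Y+D)]$. For $j<N^2$ this interval is disjoint from all the others. The terms with $j\ge N^2$ have total norm at most $2\gamma^{N^2}/(1-\gamma)\le CN\,10^{-N/4}$. Hence, for large $N$,
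$$\|1/F\|^2\le\tfrac32(1-\gamma^2)^{-1}.$$
Let $P$ be the least power of $l$ above $2N(Y+D)$, and put $f(z)=F(z^{P+1})$. This preserves invertibility, the number of terms, the condition number and the norm of the inverse. Lemma 4 with $L=1$, together with (5) and (3), gives
$$E_R(1/f)^2\ge\frac14\sum_{N\le j<2N}\gamma^{2j}\ge0.15\,\epsilon\,\|1/f\|^2>\epsilon^2\|1/f\|^2.$$
Finally, $\log\deg f=O(m\log(Nr))$. ∎

Let $r_0=2^{24}$, and let $M_0$ be a large absolute constant. We distinguish three ranges of $M$.

**Case 1: $M\le M_0$.** Use Example 1 with $P$ the least power of $l$ above $2N$. Its condition number is $\mu\le\kappa$, and (3) gives $R_{\rm inv}>N$. This suffices because $\binom{M+n}{n}\le(n+1)^{M_0}$.

**Case 2: $M_0<M\le2r_0n$.** Take
$$b=\cos\omega,\qquad m=\min(\lfloor M/2\rfloor-1,\lfloor N/4\rfloor),\qquad \tau=(Nm)^{-1/2}.$$
For $t\ge N$, Landau's bound shows that every coefficient of $e^{\mathrm it\psi}$ has modulus at most $(m/N)^{m/6}$. So (4) holds with $R=\lfloor(N/m)^{m/3}/100\rfloor$. Here $m$ is large, $m\ge cM$, and $N/m\ge\max(4,n/(9M))$. Therefore
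$$\log R\ge cM\log\frac{e(M+n)}{M}\ge c\log\binom{M+n}{n}.$$

**Case 3: $M>2r_0n$.** Let $r\ge r_0$ be the largest power of two not exceeding $M/n$. With Rudin–Shapiro signs, take
$$b=(2r)^{-1/2}\sum_{k=1}^r\xi_k\cos k\omega,\qquad m=\lfloor N/4\rfloor,\qquad\tau=\frac1{4N}.$$
Then $2mr+2\le M$, $\|b\|=1/2$ and $|\hat b|\le r^{-1/2}$. For $\lambda=t\tau\in[1/4,1]$,
$$\Big|\int b\,e^{\mathrm i\lambda b}\Big|\ge\int b\sin(\lambda b)\ge\frac\lambda2\|b\|^2\ge\frac1{32}.$$

Call a coefficient of $e^{\mathrm i\lambda b}$ *small* if its modulus is at most $r^{-1/4}$. By Parseval's identity, the moduli of the other coefficients sum to at most $r^{1/4}$. They therefore contribute at most $r^{-1/4}\le1/64$ to the integral. By Cauchy–Schwarz, the small coefficients have squared norm at least $\delta=2^{-10}$.

The squared moduli of the coefficients of $e^{\mathrm it\psi}$ form a product probability distribution on $\mathbb Z^m$. For large $m$, Chebyshev's inequality shows that, with probability at least $199/200$, at least $\delta m/2$ coordinates index small coefficients. Each such point has mass at most $r^{-\delta m/4}$. So (4) holds with $R=\lfloor r^{\delta m/4}/200\rfloor$, and
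$$\log R\ge cn\log\frac{e(M+n)}{n}\ge c\log\binom{M+n}{n}.\qquad∎$$

### B.4 Proof of Theorem 5(i)

Scale so that $1\le|f|\le\kappa$. Constants may depend on $f$ and $l$, but not on $P$.

**Step 1: one unfolding.** Fix $P$. We have $d_s(\operatorname{Mat}_P(f))\le Cs^{-1/2}$, so Lemma A.1 gives
$$d_s(f^\sharp)\le C\sqrt{(\log s)/s}\qquad(s\ge2).$$
By Cauchy–Schwarz on dyadic blocks, the first $s$ singular values of $f^\sharp$ sum to at most $C\log^2s$.

Let $\delta$ be small, and put $n=\lceil\kappa^2\log(1/\delta)\rceil$ and $s=\lceil e^{n^3}\rceil$. The best rank-$s$ approximation of $f^\sharp$ can be written as
$$X(j,\phi)=\langle a(j),b(\phi)\rangle,\qquad \mathbb E|a|^2=\mathbb E|b|^2\le Cn^6.$$
Put $V=\kappa+Cn^6/\delta^2$ and $\Omega=\{|a|^2\le V\}\times\{|b|^2\le V\}$. The complement of $\Omega$ has measure at most $2\delta^2$, and $|X|\le V$ on $\Omega$. Each kernel $1_\Omega X^k\bar X^{k'}$ is an inner product of tensor powers of $a$, $b$ and their conjugates, restricted to the two sides of $\Omega$. Its nuclear norm is therefore at most $V^{k+k'}$.

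Consider
$$\Phi(w)=\kappa^{-2}\,\bar w\sum_{k<n}\big(1-|w|^2/\kappa^2\big)^k.$$
We have $|\Phi(f)-1/f|\le(1-\kappa^{-2})^n\le\delta$. As a polynomial in $w$ and $\bar w$, $\Phi$ has degree less than $2n$, and the moduli of its coefficients sum to at most $2^n$. Hence
$$\Lambda=(2V)^{2n}=e^{O(n^2)}$$
bounds both the Lipschitz constant of $\Phi$ on $|w|\le V$ and the nuclear norm of $1_\Omega\Phi(X)$. For small $\delta$,
$$\|1_\Omega\Phi(X)-(1/f)^\sharp\|\le\Lambda\,d_s(f^\sharp)+\delta+\sqrt2\,\delta\le3\delta.$$
A kernel of nuclear norm at most $\Lambda$ is within $\delta$ of rank $\lceil\Lambda^2/\delta^2\rceil$. Applying Lemma A.1 in the other direction gives
$$d_R(\operatorname{Mat}_P(1/f))\le5\delta\quad\text{for all }P,\qquad R=\lceil\exp(C\log^2(1/\delta))\rceil. \tag{7}$$

**Step 2: memory.** This step is valid for every $\alpha>0$. The target $f$ is within $\epsilon$ of a polynomial of degree less than $l^{s'}$, where $s'=O(\epsilon^{-1/\alpha})$. Since $|f|\ge1$, for $h>0$ we have
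$$\|(1/f)(e^{\mathrm ih}\cdot)-1/f\|\le\|f(e^{\mathrm ih}\cdot)-f\|\le2\epsilon+Chl^{s'}.$$
For every $t\ge l^K$, the average of $|e^{\mathrm iht}-1|^2$ over $h\in[0,2l^{-K}]$ is at least $1$. So the part of $1/f$ at lags $t\ge l^K$ has norm at most $2\epsilon+Cl^{s'-K}$. This is at most $3\epsilon$ for some $K=O(\epsilon^{-1/\alpha})$. Using $l^K$ channels proves the bound in Remark 1.

**Step 3: assembly.** Truncate $1/f$ to the lags below $l^K$. Apply (7) with $\delta=\epsilon/\sqrt K$, and then Lemma 1(a). We obtain a network with $K$ layers, $\exp(O(\log^2(1/\epsilon)))$ channels and error at most $8\epsilon$. Solving for $\epsilon$ proves (i). ∎

### B.5 Proof of Theorem 5(ii) and (iii)

We first construct compressible filters with incompressible powers.

**Lemma B.2.** Let $0<p<2$ and $\nu=1+\max(1,p)$. For all large $n$ there is a real polynomial $B_n$ such that
$$\sup_{\mathbb T}|B_n|\le1,\qquad\|\hat B_n\|_{\ell^p}\le e^{Cn},\qquad\log\deg B_n\le n^4,$$
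and
$$\operatorname{tail}_R(B_n^{\,n})\ge e^{-Cn}\qquad\text{for }R\le\exp(cn^\nu).$$
The constants depend only on $p$.

*Proof.* We construct $B_n$ in several variables and then substitute $x_i=z^{Q^{i-1}}$. Here $Q$ is one more than the largest degree of $B_n^n$ in a single variable. The substitution preserves the coefficients of $B_n$ and $B_n^n$, and gives the degree bound in both cases below.

*Case $p\le1$.* Put $r=2^n$ and
$$b(x)=(2r)^{-1/2}\sum_{k=1}^r\xi_kx^k,\qquad B_n=\frac1n\sum_{i=1}^nb(x_i).$$
This polynomial is bounded by $1$ and has $n2^n$ terms, which gives the $\ell^p$ bound. The monomials of $B_n^n$ that involve all $n$ variables sum to $\frac{n!}{n^n}\prod_ib(x_i)$. They have $2^{n^2}$ coefficients of equal modulus and total norm at least $e^{-n}2^{-n/2}$. This gives the tail bound for $R\le2^{n^2-1}$.

*Case $p>1$.* Put $m=\lfloor n^{1+p}\rfloor$, $w=(x-x^{-1})/(2n)$, and
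$$b(x)=x^3\Big(1+w+\frac{w^2}2+\frac{w^3}6\Big),\qquad B_n=\prod_{i=1}^mb(x_i).$$
For $x=e^{\mathrm i\omega}$ we have $w=\mathrm it$ with $t=(\sin\omega)/n$, and
$$|b|^2=1-t^4/12+t^6/36\in[1-n^{-4}/12,\ 1].$$
Thus $|B_n|\le1$ and $|B_n^n|^2\ge11/12$, since $nm\le n^4$.

One coefficient of $b$ has modulus at most $1$, and the other six are $O(1/n)$. So $\|\hat B_n\|_{\ell^p}^p\le(1+Cn^{-p})^m\le e^{Cn}$.

Finally, $x^{-3n}b^n\to e^{\mathrm i\sin\omega}$ uniformly. By Landau's bound, for large $n$ all coefficients of $B_n^n$ have modulus at most $0.8^m$. Hence
$$\operatorname{tail}_R(B_n^n)^2\ge11/12-R\,(0.64)^m.\qquad∎$$

For (ii), choose $p\le1$ with $\alpha':=1/p-1/2>\alpha$. For (iii), choose $p=1/\theta-1$. Then $1<p<2/(1+2\alpha)$, so again $\alpha'>\alpha$.

**The target.** We place the filters $B_n$ in shrinking frequency bands, using the squared Haar filters
$$\beta_k(z)=\Big(\frac{1-z^{2^k}}2\Big)^2\Big(2^{-k}\sum_{t<2^k}z^t\Big)^2.$$
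They have the following properties.

- On $\mathbb T$, $\sum_k|\beta_k|\le1$. Indeed, the moving average equals $\prod_{i<k}\frac{1+z^{2^i}}2$, and the sum telescopes because $|\frac{1+x}2|^2+|\frac{1-x}2|^2=1$.
- We have $\|\beta_k\|\le2^{-k/2}$. Also $|\beta_k(e^{\mathrm i\omega})|\ge2/\pi^2>1/5$ when $2^k\omega\in[\pi/2,\pi]$, an arc of measure $2^{-k-2}$.
- Each $\beta_k$ needs at most $128$ channels, because it is a product of four polynomials whose unfoldings have rank at most two.

Let $A$ be a large integer, and let $n$ run over all sufficiently large powers of two. Put $Y_n=n\deg B_n+1$ and $G_n=z^{Y_n}B_n$. Let $P_n$ be the least power of $l$ above $(n+1)Y_n$. Define recursively
$$h_n=\tfrac14\,\beta_{2An}(z)\,G_n\big(z^{L_n(P_n+1)}\big),\qquad f_{<n}=\prod_{n'<n}(1-h_{n'}).$$
Here $L_n$ is the least power of $l$ exceeding $n\deg\beta_{2An}$, $\deg f_{<n}$, and $L_{n'}P_{n'}^2$ for all $n'<n$. By induction, $\log\deg f_{<n}=O(n^4)$.

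We have $\sum_n|h_n|\le1/4$ on $\mathbb T$, and hence on the disc by subharmonicity. So $f=\prod_n(1-h_n)$ and its partial products have modulus between $3/4$ and $4/3$. Thus $f$ is invertible and $\operatorname{cond}(f)\le2$.

**The target has rate $\alpha$.** Given a small $\epsilon$, let $n$ be the least power of two with $2^{-An}\le\epsilon$. Then $n\le2A^{-1}\log_2(1/\epsilon)$, and
$$\|f-f_{<n}\|\le\tfrac43\sum_{n'\ge n}\|h_{n'}\|\le\epsilon.$$

The product $f_{<n}$ has at most $\log_2n$ factors. Expand it into at most $n$ terms $uv$, where $u$ collects the scalars and Haar filters, and $v$ collects the dilated polynomials $G_{n'}$. Then $|u|\le1$, and $u$ needs at most $256^{\log_2n}=n^8$ channels.

By the choice of the $L_{n'}$, no monomials collide in the product $v$. Hence $\|\hat v\|_{\ell^p}\le e^{Cn}$, with $C$ independent of $A$. By Stechkin's bound, $v$ is within $\epsilon/n$ of its $J$ largest terms, where
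$$J=\big\lceil(ne^{Cn}/\epsilon)^{1/\alpha'}\big\rceil.$$
Lemma 1 now gives a network with error at most $2\epsilon$, depth $O(n^4)$ and at most $2n^9J$ channels. Since $\alpha'>\alpha$, we can fix $A$ so large that both depth and width are at most $\epsilon^{-1/\alpha}$ for small $\epsilon$. Thus $e_s(f)=O(s^{-\alpha})$.

**The inverse is hard.** Let $g$ be any network with $s$ channels. Fix $n$, and write $L,P,Y$ for $L_n,P_n,Y_n$. Since $\deg f_{<n}<L$,
$$\operatorname{rk}_{LP}(f_{<n}\,g)\le2s,\qquad\|f_{<n}\,g-f_{<n}/f\|\le\tfrac43\|g-1/f\|.$$
At lags below $LP^2$, the function $f_{<n}/f$ agrees with $\sum_jh_n^j$.

For $j\le n$, the polynomial $G_n^j$ is supported in $[jY,(j+1)Y)$, and $\deg\beta_{2An}^j<L$. By Lemma 4, $h_n^j$ then occupies only the columns of $\operatorname{Mat}_{LP}$ in that interval. For $j>n$, it occupies only columns numbered at least $(n+1)Y$. So the columns in $[nY,(n+1)Y)$ contain exactly $h_n^n$. Lemma 4 and the Eckart–Young theorem give
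$$\tfrac43\|g-1/f\|\ \ge\ 4^{-n}\,\|\beta_{2An}^{\,n}\|\,\operatorname{tail}_{2s}(B_n^n)\ \ge\ 20^{-n}\,2^{-An-1}\operatorname{tail}_{2s}(B_n^n).$$

Choose the least admissible $n$ with $2s\le\exp(cn^\nu)$. Then $n\le C(\log s)^{1/\nu}$ for $s\ge2$, and Lemma B.2 yields
$$E_s(1/f)\ge\exp\big(-C(\log s)^{1/\nu}\big).$$
We have $1/\nu=1/2$ in case (ii) and $1/\nu=\theta$ in case (iii). ∎
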